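# A Clock Expresses Every Ranking of Deterministic Markov Policies in Almost Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Some preferences over the policies of a finite environment cannot be expressed by any Markov reward. The known remedy gives the reward a state of its own that records the agent's history. We show that, for an agent that follows a deterministic Markov policy, a clock is almost always enough. Fix which transitions are possible among $n$ states and $k$ actions. Suppose that every action has at least two possible outcomes and that every policy can always return to the start state. Then, for almost all transition probabilities, *every* assignment of start-state values to behaviorally distinct policies is produced by a reward that sees only the time and whether the agent is at the start state. When all transitions are possible and the reward also sees the current state and action, it almost always suffices to count time modulo a number of size $(1+o(1))\,k^n/(n(k-1))$, as $n\to\infty$. This size is optimal, including the constant, among all reward-state dynamics that serve every task, whether or not they read history. Similar results hold for sums of Markov rewards with distinct discount factors. We close with the price of ignoring history: worst-case value gaps that are doubly exponentially small in $n$.

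**Keywords:** Reward, Reward Hypothesis, Expressivity, Reward Machines, Discounting, Markov Decision Process.

# 1 Introduction

In reinforcement learning, a task is usually handed to an agent as a fixed function of the current state and action. Abel et al. [1] ask how much such a function can say. A designer, Alice, ranks the Markov policies of an environment, and she wants a reward under which the start-state values of an agent, Bob, agree with her ranking. She can fail in two ways. She may care about states that are never reached, which no reward can address. Or her preferences may couple Bob's choices in different states, as in the XOR task, "take different actions in these two states." Failures of the second kind are called *entailment* failures.

A later paper by Abel et al. [2] repairs entailment by equipping the reward with its own automaton, in the manner of a reward machine [11]. The automaton remembers which acceptable policies agree with everything Bob has done. The diagnosis behind this repair is natural: to couple two choices, the reward must remember one of them until it sees the other. This raises the question we study. What must the reward-state remember, and how large must it be, if it is to support every task?

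**Results Overview.** In almost every environment, it need not remember anything that Bob has done.

- If every action has at least two possible outcomes and every policy can always return to the start state, then for almost all transition probabilities a clock produces every value profile that any history-dependent reward can produce (Theorem 1). The reward never observes an action. The reason is that the whole policy leaves a signature in the eigenvalues of the chain it induces, and a schedule of payments can filter for that signature.
- For almost every transition function, the smallest reward-state space that serves every task has size $(1+O(\log n/n))\,k^n/(n(k-1))$, and a cyclic clock attains this. Even an automaton that reads history and is tailored to a single ranking saves at most a factor $3+o(1)$ on almost all rankings (Theorem 2).
- Under the same conditions, every ranking is the sum of the values of sufficiently many ordinary Markov rewards with distinct discount factors, however close together those factors are (Corollary 2).
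- Under the return condition alone, a clock and one bit of history always suffice (Proposition 1). Access to the full history can also give much larger value gaps (Proposition 2).

Throughout, a task is expressed in the sense of [1]: we compare start-state values of policies defined on the environment's states. Bob does not see the clock.

Several other works bear on the question. Bowling et al. [4] axiomatize Markov reward for preferences over lotteries on histories, and trace entailment to a violation of their temporal axiom. Subramani et al. [10] compare seventeen ways of specifying objectives, including reward machines. Miura [7] gains expressivity from vector rewards with a threshold on each component, whereas our objective remains a single expected sum. Sums of differently discounted values are known to require non-stationary policies [6, 3] and to escape representation by Markov reward [9]. Corollary 2 shows that they generically place no restriction at all on rankings of deterministic Markov policies, in the spirit of the Sonnenschein–Mantel–Debreu theorem for aggregate demand [5].

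Our proofs borrow three classical ideas: irreducibility of generic determinants, which goes back to Frobenius; annihilating polynomials, as in Prony's method; and Shannon's counting argument.

## 1.1 Preliminaries: Environments, Tasks, and Clocks

**Definition 1.** A *Controlled Markov Process (CMP)* is a tuple $E=(\mathcal S,\mathcal A,p,\gamma,o)$ with $n\ge2$ states, $k\ge2$ actions, transition probabilities $p(s'\mid s,a)$, a discount $\gamma\in(0,1)$, and a start state $o$. Its *support* is the family of sets $\Sigma(s,a)=\{s':p(s'\mid s,a)>0\}$.

"Almost every $p$ with support $\Sigma$" refers to Lebesgue measure on the corresponding product of simplices. When no support is named, we mean *full support*, $\Sigma(s,a)=\mathcal S$.

Let $\Pi=\mathcal A^{\mathcal S}$ be the set of deterministic Markov policies, and let $N=k^n$. Write $\mathcal S_\pi$ for the states reachable from $o$ under $\pi$. Call $\pi$ and $\sigma$ *equivalent* if they agree on $\mathcal S_\pi$, in which case $\mathcal S_\sigma=\mathcal S_\pi$. Equivalent policies generate the same distribution over trajectories, so no reward separates them. Under full support, no two distinct policies are equivalent.

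**Definition 2.** A *value profile* is a function $v:\Pi\to\mathbb R$ that is constant on equivalence classes. It *realizes* a non-empty *set of acceptable policies (SOAP)* $\Pi_G$ if $\arg\max v=\Pi_G$. It realizes a strict partial order $\succ$ on $\Pi$ if $\pi\succ\sigma$ implies $v(\pi)>v(\sigma)$.

Every SOAP that is a union of classes, and every order on the classes, is realized by some profile. It is therefore enough to produce profiles. For this we use the model of [2].

**Definition 3.** A *reward bundle* consists of *dynamics* $(U,f,u_0)$, with $U$ finite and $u_{t+1}=f(u_t,s_t,a_t)$, together with a reward function $r:U\times\mathcal S\times\mathcal A\to\mathbb R$. It produces the profile
$$V^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t\,r(u_t,s_t,a_t).$$
Dynamics are *universal* in $E$ if every value profile is produced by some choice of $r$.

**Definition 4.** Dynamics form a *clock* if $f(u,s,a)$ does not depend on $s$ or $a$. The *cyclic clock* with $m$ states has $u_t=t \bmod m$.

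# 2 Results

Our first theorem needs two assumptions, both of which concern only the support. Section 2.1 shows that neither can simply be dropped.

**Assumption 1 (Return).** Under each $\pi\in\Pi$, the start state is reachable from every state of $\mathcal S_\pi$.

**Assumption 2 (Noise).** $|\Sigma(s,a)|\ge2$ for all $s$ and $a$.

Both hold under full support. They also hold in a connected grid world where any move may fail or slip to any neighboring cell.

**Theorem 1.** *Let $\Sigma$ satisfy Assumptions 1 and 2. For almost every $p$ with support $\Sigma$, the following holds. For every $\gamma\in(0,1)$ and every value profile $v$, there are numbers $c_t$, equal to zero for $t\ge nN$, such that*
$$\mathbb E^\pi\sum_{t\ge 0}\gamma^t\,c_t\,\mathbb 1\{s_t=o\}=v(\pi)\qquad\text{for all }\pi\in\Pi .$$
*In particular, the clock that counts up to $nN$ and stops is universal.*

### Proof of Theorem 1.

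We treat $p$ as indeterminate. In each row $p(\cdot\mid s,a)$, write one supported entry as one minus the sum of the others, and call the others the *variables of that row*. By Assumption 2, every row has at least one variable. We work in the unique factorization domain $\mathbb R[w,p]$ and its fraction field, where $w$ is one further variable.

Let $P_\pi$ be the transition matrix of $\pi$ on $\mathcal S_\pi$, and let $\chi_\pi(w)=\det(wI-P_\pi)$. In Steps 1 and 2 we fix $\pi$ and say "row $s$" for $p(\cdot\mid s,\pi(s))$. We write $P=P_\pi$ and
$$Z=(wI-P)^{-1}=\sum_{\ell\ge0}w^{-\ell-1}P^\ell .$$
By Assumption 1, the graph of $P$ is strongly connected.

*Step 1: For all $x\in\mathcal S_\pi$ and distinct $i,j\in\mathcal S_\pi$, the rational functions $Z_{ix}$ and $Z_{jx}$ differ.*

Let $d(i)$ be the graph distance from $i$ to $x$, and let $h_i=(P^{d(i)})_{ix}$. The polynomial $h_i$ is non-zero, and $(P^\ell)_{ix}=0$ for $\ell<d(i)$. So $Z_{ix}=Z_{jx}$ would imply $d(i)=d(j)$ and $h_i=h_j$. Suppose some distinct $i,j$ have these two properties, and choose them with $\ell=d(i)$ minimal. Then $\ell\ge1$, since only $x$ has distance zero.

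The polynomial $h_j$ is a sum over shortest paths, so it involves only row $j$ and rows of states at distance less than $\ell$. Hence $h_i=h_j$ does not involve row $i$. On the other hand,
$$h_i=\sum_{i'\in\Sigma(i,\pi(i))}P_{ii'}\,(P^{\ell-1})_{i'x}.$$
The coefficient $(P^{\ell-1})_{i'x}$ equals $h_{i'}$ if $d(i')=\ell-1$ and is zero otherwise. In neither case does it involve row $i$. So the sum can be free of row $i$ only if all these coefficients are equal.

At least one coefficient is non-zero, and $i$ has at least two successors. Thus two distinct states at distance $\ell-1$ have the same $h$, contradicting minimality.

*Step 2: One irreducible factor $F_\pi$ of $\chi_\pi$ involves row $s$ for every $s\in\mathcal S_\pi$, and $\chi_\pi/F_\pi$ does not involve $p$.*

A determinant has total degree at most one in the variables of any one row. Degrees add under multiplication, so each row occurs in at most one irreducible factor of $\chi_\pi$, counted with multiplicity.

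For each $s\in\mathcal S_\pi$, choose distinct successors $i_s,j_s$ and put $\xi_s=e_{i_s}-e_{j_s}$. Let $\partial_s$ be the derivative in the direction that moves probability from $j_s$ to $i_s$ in row $s$. Then $\partial_sP=e_s\xi_s^\top$ and $\partial_sZ=Ze_s\xi_s^\top Z$. Jacobi's formula gives
$$\frac{\partial_s\chi_\pi}{\chi_\pi}=-\xi_s^\top Ze_s,\qquad 
\partial_x\!\left(\frac{\partial_s\chi_\pi}{\chi_\pi}\right)=-(\xi_s^\top Ze_x)(\xi_x^\top Ze_s).\tag{1}$$
By Step 1, both expressions are non-zero for all $s,x\in\mathcal S_\pi$.

Take $s=o$. The first identity shows that some irreducible factor $F_\pi$ involves row $o$. No other factor does, so $\partial_o\chi_\pi/\chi_\pi=\partial_oF_\pi/F_\pi$. The second identity then shows that $F_\pi$ involves every row $x$. No row is left for the other factors.

*Step 3: Each policy can be isolated.*

Let $\bar\Pi$ contain one policy from each equivalence class. For $\pi\in\bar\Pi$, define
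$$q_\pi(w)=\prod_{\sigma\in\bar\Pi\setminus\{\pi\}}\chi_\sigma(w).$$
By the Cayley–Hamilton theorem, $q_\pi(P_\sigma)=0$ for all $\sigma\in\bar\Pi\setminus\{\pi\}$. We claim that there is an exponent $0\le i_\pi<n$ such that
$$g_\pi(p)=\big[P_\pi^{\,i_\pi}\,q_\pi(P_\pi)\big]_{oo}$$
is a non-zero polynomial.

Suppose not. By Cayley–Hamilton again, $[P_\pi^iq_\pi(P_\pi)]_{oo}=0$ for all $i\ge0$, so $[q_\pi(P_\pi)Z]_{oo}=0$. The matrix $(q_\pi(w)I-q_\pi(P_\pi))Z$ has polynomial entries, because $wI-P_\pi$ divides each $w^jI-P_\pi^j$. Hence $q_\pi(w)Z_{oo}$ is a polynomial.

By Cramer's rule, $Z_{oo}=C/\chi_\pi$, where $C\neq0$ is the minor of $wI-P_\pi$ with row and column $o$ deleted. So $F_\pi$ divides $C$, or it divides $\chi_\sigma$ for some $\sigma\in\bar\Pi\setminus\{\pi\}$. But $C$ does not involve the row $p(\cdot\mid o,\pi(o))$. Likewise, $\sigma(s)\ne\pi(s)$ for some $s\in\mathcal S_\pi$, and $\chi_\sigma$ does not involve the row $p(\cdot\mid s,\pi(s))$. Both cases contradict Step 2, which proves the claim.

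*Step 4: The reward.*

For almost every $p$, all the numbers $g_\pi(p)$ are non-zero. Given $v$, define the $c_t$ by
$$Q(w)=\sum_t\gamma^tc_t\,w^t=\sum_{\pi\in\bar\Pi}\frac{v(\pi)}{g_\pi(p)}\,w^{i_\pi}q_\pi(w).\tag{2}$$
This polynomial has degree less than $nN$. The value of $\sigma\in\bar\Pi$ is
$$\sum_t\gamma^tc_t(P_\sigma^t)_{oo}=[Q(P_\sigma)]_{oo}=v(\sigma).\qquad\square$$

The argument also covers finite lists of randomized policies.

**Corollary 1.** *For almost every $p$ with full support, every finite set of stochastic Markov policies with rational action probabilities can be given arbitrary values by a reward $c_t\mathbb 1\{s_t=o\}$ with finitely many $c_t\neq0$.*

*Proof.* Apply Step 2 to an indeterminate $n\times n$ matrix $P$ with unit row sums. It gives $\det(wI-P)=c(w)F(w,P)$, where $F$ is irreducible, involves every row, and may be taken monic in $w$.

For a stochastic policy $\pi$, the map $p\mapsto P_\pi$ is an affine surjection onto such matrices. So $F_\pi=F(w,P_\pi)$ is irreducible, and it involves a row at state $o$. If $\sigma\ne\pi$, then $\operatorname{tr}P_\sigma\ne\operatorname{tr}P_\pi$ as polynomials in $p$, so $F_\sigma\neq F_\pi$. Thus $F_\pi$ divides neither $\chi_\sigma$ nor $C$, and Steps 3 and 4 apply to any finite set of policies. There are only countably many finite sets of rational policies. $\square$

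**The Size of the Clock.** One might expect a clock to be a wasteful form of reward-state. Asymptotically, it is the most economical universal form.

**Theorem 2.**

*(a) Fix $\gamma\in(0,1)$, and let the integer $m$ satisfy*
$$m+(k-1)\sum_{s=1}^{n}k^{s-1}\left\lfloor \frac{m}{k^{s-1}}\right\rfloor\ \ge\ N.\tag{3}$$
*For almost every $p$ with full support, the cyclic clock with $m$ states is universal. For $n\ge4$, condition (3) holds whenever*
$$m\ \ge\ \frac{N}{(k-1)\,(n-1-\lceil\log_kn\rceil)}.$$

*(b) In every CMP, any fixed dynamics that can realize every SOAP have at least $\dfrac{N-1}{(k-1)\,n}$ states.*

*(c) Fix $\beta\in(0,1)$. Among the $N!$ strict total orders on $\Pi$, the fraction realized by some bundle with at most $\dfrac{\beta N}{(2k-1)\,n}$ states tends to zero as $n\to\infty$, uniformly over CMPs.*

Part (a) rests on an interpolation lemma. Identify $\mathcal S$ with $\{1,\dots,n\}$ and $\mathcal A$ with $\{0,\dots,k-1\}$.

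**Lemma 1.** *If (3) holds, there are reals $\theta_{s,a}$ such that, with $\theta(\pi)=\sum_s\theta_{s,\pi(s)}$, the functions*
$$\pi\mapsto\mathbb 1\{\pi(s)=a\}\,\theta(\pi)^t\qquad(s\in\mathcal S,\ a\in\mathcal A,\ 0\le t<m)$$
*span $\mathbb R^\Pi$.*

### Proof of Lemma 1.

Suppose that integers $b_1,\dots,b_n$ and $B_0,\dots,B_n$ satisfy
$$B_n=1,\qquad0\le b_s\le B_s,\qquad B_{s-1}=b_s+k(B_s-b_s).\tag{4}$$
We first prove, by induction on $n$, that for some choice of the $\theta_{s,a}$ the functions
$$\theta^t\quad(t<B_0),\qquad\mathbb 1\{\pi(s)=a\}\,\theta^t\quad(t<k^{s-1}b_s)\tag{5}$$
span $\mathbb R^\Pi$. For $n=0$ there is one policy, and the constant function spans.

For $n\ge1$, write $\pi=(\pi(1),\pi')$. The induction hypothesis supplies $\theta'(\pi')$ such that all functions of $\pi'$ are spanned by
$$\theta'^{\,t}\quad(t<B_1),\qquad\mathbb 1\{\pi(s)=a\}\,\theta'^{\,t}\quad(s\ge2,\ t<k^{s-2}b_s).\tag{6}$$
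Put $\theta=R\,\pi(1)+\theta'$, and let $W_R$ be the span of (5). Fix an action $a_*$. We show that $\mathbb 1\{\pi(1)=a_*\}$ times any function in (6) is a limit of elements of $W_R$ as $R\to\infty$. As $a_*$ varies, these products span $\mathbb R^\Pi$. Since spanning is an open condition, it will follow that $W_R=\mathbb R^\Pi$ for large $R$.

Let $0\le b\le t<\ell$ be integers. Hermite interpolation of the $b$-th derivative gives a polynomial $H$ of degree less than $b+k(\ell-b)$ with
$$H^{(i)}(a)=t!\,\mathbb 1\{a=a_*,\ i=t\}\qquad(a\in\mathcal A,\ b\le i<\ell).$$
Let $T_a$ consist of the terms of degree less than $b$ in the Taylor expansion of $H$ at $a$. Since $\theta/R=\pi(1)+\theta'/R$,
$$R^t\big[H(\theta/R)-T_{\pi(1)}(\theta/R)\big]=\mathbb 1\{\pi(1)=a_*\}\,\theta'^{\,t}+O(R^{t-\ell}).\tag{7}$$
There are three cases.

- For the second family in (6), take $b=0$ and $\ell=k^{s-2}b_s$, and multiply (7) by $\mathbb 1\{\pi(s)=a\}$. The Taylor terms are zero and $\deg H<k^{s-1}b_s$, so the left side lies in $W_R$.
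- For $\theta'^{\,t}$ with $b_1\le t<B_1$, take $b=b_1$ and $\ell=B_1$. Then $\deg H<B_0$ and $\deg T_a<b_1$, so the left side of (7) lies in $W_R$.
- For $\theta'^{\,t}$ with $t<b_1$, the desired product is $\mathbb 1\{\pi(1)=a_*\}(\theta-Ra_*)^t$, which already lies in $W_R$.

This completes the induction.

Now choose $b_s=\min\{B_s,\lfloor m/k^{s-1}\rfloor\}$ for $s=n,\dots,1$, defining the $B_s$ by (4). Then $k^{s-1}b_s\le m$ for all $s$. If $b_s=B_s$ for some $s$, then $B_{s-1}=B_s$, and the same happens at every smaller index, so $B_0=B_s\le m$. Otherwise $b_s=\lfloor m/k^{s-1}\rfloor$ for all $s$, and (3) gives
$$B_0=N-(k-1)\sum_sk^{s-1}b_s\le m.$$
In both cases, the functions (5) lie in the span of those in the lemma. $\square$

### Proof of Theorem 2.

*Part (a).* In this proof, $P_\pi$ is the full $n\times n$ transition matrix. Fix distinct complex numbers $w_1,\dots,w_m$ of modulus greater than one. Let $M(p)$ be the matrix with rows $\pi$, columns $(j,s,a)$, and entries
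$$\mathbb 1\{\pi(s)=a\}\,\big[(w_jI-P_\pi)^{-1}\big]_{os}.\tag{8}$$
For stochastic $p$, this entry equals $\sum_tw_j^{-t-1}\Pr^\pi(s_t=s,a_t=a)$.

We claim that $M(p)$ has rank $N$ for almost every $p$. Its minors are rational functions on the affine space of arrays $p$ with unit row sums. It therefore suffices to find one such array at which $M$ is defined and has rank $N$. The entries of this array need not be probabilities.

Take the $\theta_{s,a}$ from Lemma 1, and put $y_j=(n-1)w_j$. Adding a constant to $\theta$ does not change the span in the lemma, so we may assume that $\theta(\pi)\ne y_j$ for all $\pi$ and $j$. For small $\varepsilon>0$ and each $s\ne o$, set
$$p(s\mid s,a)=\lambda_{s,a}=\frac1\varepsilon+\theta_{s,a},\qquad p(s\mid o,a)=\mu_a=\frac1{(n-1)\varepsilon+\varepsilon^2\theta_{o,a}}.$$
Choose the entry for $o$ in each row so that the row sums to one, and let all remaining entries be zero.

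Fix $\pi$ and $w=w_j$, and abbreviate $\lambda_s=\lambda_{s,\pi(s)}$ and $\mu=\mu_{\pi(o)}$. The linear system $x^\top(wI-P_\pi)=e_o^\top$ is equivalent to its equations for $s\ne o$ together with the sum of all its equations:
$$(w-\lambda_s)x_s=\mu x_o\quad(s\neq o),\qquad(w-1)\sum_sx_s=1.$$
Since $1/(w-\lambda_s)=-\varepsilon-\varepsilon^2(w-\theta_{s,\pi(s)})+O(\varepsilon^3)$, we have
$$\Delta:=\frac1\mu+\sum_{s\ne o}\frac1{w-\lambda_s}=\varepsilon^2\big(\theta(\pi)-y_j\big)+O(\varepsilon^3).$$
For small $\varepsilon$ this is non-zero, and the system has the unique solution
$$x_o=\frac1{(w-1)\,\mu\,\Delta},\qquad x_s=\frac1{(w-1)(w-\lambda_s)\,\Delta}.$$
Hence $M$ is defined. As $\varepsilon\to0$, the matrix $\varepsilon M$ converges, up to a non-zero factor in each column, to the matrix with entries
$$\frac{\mathbb 1\{\pi(s)=a\}}{\theta(\pi)-y_j}.$$

Multiply row $\pi$ of this limit by $\prod_j(\theta(\pi)-y_j)$. The $m$ polynomials $\prod_{i\ne j}(y-y_i)$ form a basis of the polynomials of degree less than $m$. So the columns now span the functions of Lemma 1, and the limit has rank $N$. The same is then true of $M$ for small $\varepsilon$, which proves the claim.

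Now take $w_j=1/(\gamma\omega^j)$ with $\omega=\exp(2\pi\mathrm i/m)$. Column $(j,s,a)$ of $M$ is a non-zero multiple of the profile of the complex reward $\omega^{jt}\mathbb 1\{s_t=s,a_t=a\}$, which has period $m$. Every profile is therefore produced by a complex reward of period $m$. Taking real parts gives a real reward.

Finally, let $h=n-1-\lceil\log_kn\rceil$, which is at least one for $n\ge4$. If $m\ge N/((k-1)h)$, then $m\ge k^{n-1}/n\ge k^h$. The left side of (3) is then at least
$$m+(k-1)\sum_{i=0}^h(m-k^i)\ \ge\ (k-1)hm+km-k^{h+1}\ \ge\ N.$$

*Part (b).* Fix dynamics with $m$ states. Together with $E$ and any $r$, they define an MDP on $U\times\mathcal S$. Let $V_0$ and $\mathrm{Adv}$ be the value and advantage functions of the policy that always takes action $0$. Telescoping, as in potential-based shaping [8], gives
$$V^\pi=V_0(u_0,o)+\sum_{u,s}\sum_{a\ne0}\mathrm{Adv}(u,s,a)\sum_t\gamma^t\,{\Pr}^\pi(u_t=u,s_t=s,a_t=a).$$
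So all attainable profiles lie in a space $W$ that does not depend on $r$ and is spanned by the constant function and $mn(k-1)$ others.

If $1+mn(k-1)<N$, choose $\nu\neq0$ orthogonal to $W$. The entries of $\nu$ sum to zero, so $\Pi_G=\{\pi:\nu(\pi)>0\}$ is a non-empty proper subset of $\Pi$. A profile $v$ realizing $\Pi_G$ has $\sum_\pi\nu(\pi)v(\pi)>0$, so it cannot lie in $W$.

*Part (c).* Let $m=\lfloor\beta N/((2k-1)n)\rfloor$ and $D=mn(k-1)$. For large $n$ we have $\beta N/4\le D\le N$. After padding smaller bundles and relabeling, there are at most $m^{mnk}\le N^{mnk}$ dynamics to consider.

For fixed dynamics, the profiles modulo constants lie in a space of dimension at most $D$, by the proof of (b). The strict orders they realize correspond to regions cut out by the $\binom N2$ hyperplanes $v(\pi)=v(\sigma)$. There are at most
$$\Big(e\tbinom N2/D\Big)^D\le(2eN/\beta)^D$$
such regions. Since $mnk+D\le\beta N$, at most $N^{\beta N}(2e/\beta)^N$ orders are realized in total. This is a vanishing fraction of $N!\ge(N/e)^N$. $\square$

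**Many Discount Factors.** Time-dependence can arise without anyone designing it. Suppose several designers each hold an ordinary Markov reward $r_j(s,a)$, but they differ in patience, and Bob is scored by the sum of their values.

**Corollary 2.** *Fix distinct $\gamma_1,\dots,\gamma_m\in(0,1)$. Every value profile has the form*
$$v(\pi)=\sum_{j=1}^m\mathbb E^\pi\sum_{t\ge0}\gamma_j^t\,r_j(s_t,a_t)$$
*in each of the following cases: (i) for almost every $p$ with full support, if $m$ satisfies (3); (ii) for almost every $p$ with a given support satisfying Assumptions 1 and 2, if $m\ge nN$.*

*Proof.* For (i), take $w_j=1/\gamma_j$ in (8).

For (ii), let $p$ be as in Theorem 1. Suppose that $\nu\in\mathbb R^{\bar\Pi}$ is orthogonal to all profiles of the stated form. Then $\sum_\pi\nu(\pi)[(wI-P_\pi)^{-1}]_{oo}$ vanishes at the $m$ points $w=1/\gamma_j$. Over the denominator $\prod_\pi\chi_\pi$, its numerator has degree less than $nN$, so it vanishes identically. Thus $\sum_\pi\nu(\pi)(P_\pi^t)_{oo}=0$ for all $t$, and Theorem 1 forces $\nu=0$. $\square$

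**The Role of History.** History remains useful in the exceptional environments that Theorem 1 leaves out. Under the return condition, very little of it is needed.

**Proposition 1.** *Every CMP satisfying Assumption 1 has universal dynamics whose state consists of a clock reading and one bit.*

### Proof of Proposition 1.

Each $\sigma$ induces an irreducible chain on $\mathcal S_\sigma$. Choose $\ell$ so that each of these chains, from any of its states, misses any given state of $\mathcal S_\sigma$ for $\ell-1$ steps with probability less than $1/N$.

The clock runs through one epoch of $\ell$ steps for each $\pi\in\bar\Pi$ and then stops. The bit is set to one at the start of the epoch of $\pi$, and it drops to zero after any action that disagrees with $\pi$. On the last step of the epoch, a payment of our choice is made if the bit is one.

Let $K_{\sigma\pi}$ be the probability that $\sigma\in\bar\Pi$ receives the payment in the epoch of $\pi$. Then $K_{\sigma\sigma}=1$. For $\pi\ne\sigma$ we have $K_{\sigma\pi}<1/N$, because the two policies disagree somewhere on $\mathcal S_\sigma$. So $K$ is strictly diagonally dominant and hence invertible. Choosing the discounted payments to be $K^{-1}v$ produces $v$. $\square$

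History also makes preferences easier to detect. For a bundle with $|r|\le1$ and a SOAP $\Pi_G\ne\Pi$, define the *margin* as
$$\min_{\pi\in\Pi_G}V^\pi-\max_{\pi\notin\Pi_G}V^\pi .$$

**Proposition 2.** *Let $p$ have full support and smallest entry $p_{\min}$, and consider SOAPs $\Pi_G\neq\Pi$.*

*(a) Every SOAP is realized by some bundle with margin $(\gamma p_{\min})^{n-1}$.*

*(b) On some SOAP, every clock bundle has margin at most $2\gamma^T/(1-\gamma)$, where $T=\lfloor(N-2)/(nk)\rfloor$.*

*(c) Let $\delta\in(0,1)$, and draw the rows of $p$ independently and uniformly. With probability at least $1-\delta$, every SOAP is realized by a clock bundle with margin at least $N^{-1}(\gamma/2)^{nN}\big(\delta/(2n^3N^2)\big)^{n^2N}$.*

Thus, for fixed $\gamma$ and $\delta$ and a random environment, the worst-case value of $\log(1/\text{margin})$ for clocks is $k^n$ up to factors polynomial in $n$ and $k$.

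### Proof of Proposition 2.

*(a)* Fix an enumeration of $\mathcal S$ that begins with $o$. Pay at time $n-1$ if the states visited so far follow this enumeration and the actions taken define a policy in $\Pi_G$. Let the payment be
$$\frac{p_{\min}^{\,n-1}}{\prod_{t<n-1}p(s_{t+1}\mid s_t,a_t)}\le1.$$
Acceptable policies have value $(\gamma p_{\min})^{n-1}$, and all others have value zero.

*(b)* Since $1+Tnk<N$, some $\nu$ with $\|\nu\|_1=2$ is orthogonal to the constants and to every function $\pi\mapsto\Pr^\pi(s_t=s,a_t=a)$ with $t<T$. On the SOAP $\{\nu>0\}$, the margin is at most $\sum_\pi\nu(\pi)V^\pi$. For a clock, only times $t\ge T$ contribute to this sum, which gives the bound.

*(c)* By stick-breaking, each entry of $p$ is a product of fewer than $n$ factors $z_i$ or $1-z_i$, where the $z_i\in[0,1]$ are independent with densities at most $n$. Each $g_\pi$ from the proof of Theorem 1 then becomes a non-zero integer polynomial in the $z_i$ of degree at most $D=n^2N$.

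Any non-zero integer polynomial $g$ of degree at most $D$ in these variables satisfies
$$\Pr(|g|<\tau^D)\le2nD\tau\qquad(0<\tau<1).$$
This follows by induction on the number of variables, starting from non-zero integer constants. If $g$ has degree $j$ in $z_1$, factor it as its leading coefficient times $j$ linear factors in $z_1$. The leading coefficient is a non-zero integer polynomial of degree at most $D-j$ in the other variables. Given those variables, $z_1$ lies within $\tau$ of a root with probability at most $2nj\tau$.

Take $\tau=\delta/(2n^3N^2)$. With probability at least $1-\delta$, we have $|g_\pi|\ge\tau^D$ for all $\pi$. Each $w^{i_\pi}q_\pi(w)$ is monic of degree less than $nN$ with all its roots in the closed unit disk, so its coefficients have magnitude at most $2^{nN}$. With $v$ the indicator of $\Pi_G$, equation (2) gives $|c_t|\le N(2/\gamma)^{nN}\tau^{-D}$. Dividing the reward by this bound proves the claim. $\square$

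## 2.1 Examples

**XOR from the parity of time.** Take two states $o$ and $s$, and let $\gamma=1/2$. In either state, action $0$ switches state with probability $1/4$, and action $1$ switches with probability $3/4$. Write $\pi_{ab}$ for the policy that takes $a$ in $o$ and $b$ in $s$. No Markov reward realizes the SOAP $\{\pi_{01},\pi_{10}\}$: if both policies were optimal, both actions would be optimal in both states.

Now pay nothing in $o$. In $s$, let action $0$ pay $-12$ at even times and $8$ at odd times, and let action $1$ pay $28$ at even times and $-8$ at odd times. The resulting values realize XOR exactly.

| Policy | Discounted visits to $s$, even times | Discounted visits to $s$, odd times | Value |
|---|---|---|---|
| $\pi_{00}$ | $2/15$ | $1/5$ | $0$ |
| $\pi_{01}$ | $1/12$ | $1/6$ | $1$ |
| $\pi_{10}$ | $1/4$ | $1/2$ | $1$ |
| $\pi_{11}$ | $2/15$ | $7/15$ | $0$ |

**Exceptional environments.** If transitions do not depend on actions, every clock profile has the form $\sum_s\phi_s(\pi(s))$. Varying the actions in two states gives
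$$V^{\pi_{00}}+V^{\pi_{11}}=V^{\pi_{01}}+V^{\pi_{10}},$$
which rules out XOR. So "almost every" cannot be replaced by "every" in Theorem 1, and the bit in Proposition 1 is sometimes necessary. A deterministic cycle on two states is such an environment, and it is the only one with its support. Hence Assumption 2 cannot be dropped.

**No return.** Suppose the start state leads at random into one of two disjoint closed pairs of states, with all transitions possible within each pair. No trajectory meets both pairs. For two states in different pairs, the identity above then holds for every reward, even one that reads the whole history. Hence Assumption 1 cannot be dropped. Every state here is reached with positive probability, so the hypothesis of [2, Proposition 1] must also be read as excluding this case.

## 2.2 Discussion

In almost every environment, entailment disappears once reward may vary with time, even if it never looks at the past. A counter is then an asymptotically smallest reward-state space that supports all rankings of deterministic Markov policies. This also bears on reward inference. Without a bound on their number, the hypothesis that an objective is a sum of differently discounted Markov rewards generically cannot be refuted by any ranking of those policies.

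These results concern expression alone. They do not cover orderings of trajectories, or an agent that may condition on the clock. We make no claim that Q-learning finds the preferred policies, and Proposition 2 shows that some of the value gaps must be extremely small.

Two questions remain open. The first is whether the cyclic clock with exactly $\lceil(N-1)/(n(k-1))\rceil$ states is almost always universal. Condition (3) confirms this for $k=2$ and $n\le4$, but in general our bounds differ by a factor $1+O(\log n/n)$. The second is to describe the tasks that a short clock expresses with a large margin.
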